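# Subcohort size for case-cohort studies with a diverging number of fixed-size effects

Claude

*Autonomous unpublished manuscript*

## Summary

The oracle theory for variable selection in case-cohort studies lets the number of nonzero coefficients diverge, but for time-fixed covariates its conditions keep their Euclidean norm $\sigma_n$ bounded. We determine how large the subcohort must be when $\sigma_n\to\infty$, as happens with many effects of fixed size. We assume time-fixed covariates of dimension $O(n^\gamma)$ with $\gamma<1/4$, bounded coefficients, an event probability bounded away from zero and one, and regularity conditions on the covariates and the censoring. If the sampling fraction $\alpha_n$ satisfies $\alpha_n\sigma_n\to\infty$, the penalized pseudo-partial-likelihood estimator selects the true model and is asymptotically equivalent to the oracle estimator computed from the full cohort, although the number of sampled noncases per case may tend to zero. The threshold is sharp when censoring may depend on the covariates. Even for normal covariates, no estimator attains this equivalence uniformly if $\alpha_n\sigma_n$ is bounded, and none is uniformly root-$n$ consistent if $\alpha_n\sigma_n\to0$. If censoring is independent of the covariates and $\sigma_n/\log n\to\infty$, a modified estimator attains the equivalence with no subcohort at all.

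*Some key words*: Case-cohort design; Case-only estimation; Diverging signal strength; Oracle property; Relative efficiency; Survival analysis; Variable selection.

## 1. Introduction

In the case-cohort design of Prentice (1986), covariates are ascertained for the subjects who fail, called cases, and for a random subcohort. The main design decision is the fraction $\alpha$ of the cohort to sample. Under the proportional hazards model (Cox, 1972), the usual estimators maximize a pseudo-partial likelihood in which the sampled noncases stand in for the others (Self & Prentice, 1988; Kalbfleisch & Lawless, 1988; Borgan et al., 2000; Kulich & Lin, 2004). In a fixed model their variance exceeds the full-cohort variance by a term proportional to $(1-\alpha)/\alpha$, and the information bounds of Nan et al. (2004) show that a substantial loss can remain for an efficient estimator. A small fraction may suffice for rare events, because it can still supply many noncases per case; see Wang (2020) for logistic regression.

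Building on Fan & Li (2002) and Cai et al. (2005), Ni et al. (2016) proved an oracle property for the penalized pseudo-partial likelihood when the number $d_n$ of covariates and the number $k_n$ of nonzero effects may both diverge. Their oracle is the case-cohort estimator that knows the true model. In their first simulation scenario the nonzero effects have fixed size, so the norm $\sigma_n$ of the coefficient vector grows like $k_n^{1/2}$. As we explain in § 2, their conditions exclude this regime. Other analyses of Cox regression in growing dimension also keep the signal bounded, by bounding the linear predictor (Xia et al., 2021) or its variance (Zhang et al., 2022). Diverging signals have been studied for logistic regression with complete data (Kuchelmeister & van de Geer, 2024; Chardon et al., 2024), and we borrow from that work the idea of scaling the length and the direction of the coefficient vector separately. We know of no result on how a diverging signal affects the required subcohort size.

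One might expect it to increase that size, since the relative risks become more dispersed. Under the conditions of § 3·2, which include an event probability bounded away from zero, the opposite happens. With $k_n$ effects of fixed size, a sampling fraction of larger order than $k_n^{-1/2}$ makes the case-cohort estimator equivalent to an oracle that knows the true model and also sees every subject's covariates. A lower bound over all estimators shows that this order cannot be reduced if censoring may depend on the covariates. If censoring is independent of the covariates and $k_n/\log^2n\to\infty$, the covariates of the cases alone are enough.

## 2. Pseudo-partial likelihood with a diverging signal

The cohort consists of $n$ independent copies of $(T,C,Z)$, where the failure time $T$ and the censoring time $C$ are independent given the time-fixed covariate vector $Z\in\mathbb R^{d}$. The cumulative hazard of $T$ given $Z$ is $\Lambda_0(t)e^{\eta}$, where $\eta=\beta_0^{\mathrm T}Z$. Write $X=\min(T,C)$, $\Delta=1(T\le C)$, $Y(t)=1(X\ge t)$ and $N(t)=\Delta 1(X\le t)$, and let $\tau$ be the end of follow-up. Let $\mathcal M=\{j:\beta_{0j}\ne0\}$ and $\sigma=\|\beta_0\|$. All of these may depend on $n$, and we usually omit the subscript.

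A simple random sample of $\tilde n=\alpha n$ subjects is drawn independently of the cohort data, with membership indicators $\xi_i$. The case-cohort data comprise $(X_i,\Delta_i,\xi_i)$ for all $i$, and $Z_i$ whenever $\Delta_i+\xi_i>0$. The log-pseudo-partial likelihood used by Ni et al. (2016) is

$$
\tilde\ell(\beta)=\sum_{i=1}^n\Delta_i\Big[\beta^{\mathrm T}Z_i-\log\sum_{j=1}^n\Big\{\Delta_j+\frac{(1-\Delta_j)\xi_j}{\hat\alpha(X_i)}\Big\}Y_j(X_i)\exp(\beta^{\mathrm T}Z_j)\Big],\tag{1}
$$

where $\hat\alpha(t)$ is the proportion of subcohort members among the noncases at risk at time $t$. For $\alpha=1$ this is the ordinary log-partial likelihood.

The full-cohort information matrix per subject is $\mathcal I=E\{\Delta\operatorname{var}(Z\mid T,\Delta=1)\}$, so that

$$
u^{\mathrm T}\mathcal Iu=\min_g E[\Delta\{u^{\mathrm T}Z-g(T)\}^2].\tag{2}
$$

In its familiar transformation form, the model states that $\log\Lambda_0(T)=\epsilon-\eta$, with $e^\epsilon$ standard exponential. Taking $u=\beta_0$ and $g=E(\epsilon)-\log\Lambda_0$ in (2) gives

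$$
\beta_0^{\mathrm T}\mathcal I\beta_0\le\operatorname{var}(\epsilon)=\pi^2/6.\tag{3}
$$

The information matrix in Condition 4 of Ni et al. (2016) is centred at the empirical risk-set mean, and is therefore no larger than $\mathcal I$. For time-fixed covariates, their lower bound on its eigenvalues thus forces $\sigma$ to be bounded. A theory for many effects of fixed size must allow one eigenvalue to vanish.

## 3. Variable selection with a small subcohort

### 3·1. *Penalized pseudo-partial likelihood*

Let $P_\lambda$ be the smoothly clipped absolute deviation penalty (Fan & Li, 2001). It has $P_\lambda(0)=0$ and derivative $P'_\lambda(y)=\min\{\lambda,(a\lambda-y)_+/(a-1)\}$ for $y\ge0$, where $a>2$ is fixed. The penalized objective is

$$
\tilde\ell(\beta)-n\sum_{j=1}^dP_{\lambda}(|\beta_j|).\tag{4}
$$

Since (4) can have several local maximizers, we specify one by the local linear approximation (Zou & Li, 2008; Fan et al., 2014). Let $\beta^{(0)}$ maximize (1), and let $\hat\beta$ maximize the concave function

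$$
\tilde\ell(\beta)-n\sum_{j=1}^dP'_\lambda(|\beta_j^{(0)}|)\,|\beta_j|.\tag{5}
$$

The benchmark is the full-cohort oracle $\hat\beta^{\mathrm F}$, which maximizes the ordinary partial likelihood of all $n$ subjects over vectors supported in $\mathcal M$. A maximizer that does not exist or is not unique is set to zero.

### 3·2. *Regularity conditions*

In the following conditions, $K$ is a constant not depending on $n$ and $u$ ranges over unit vectors.

*Condition* 1. The function $\Lambda_0$ is finite, continuous and strictly increasing on $[0,\tau]$, and $1/K\le\operatorname{pr}(T\le\tau)\le1-1/K$. Almost surely, $0<C\le\tau$, $\operatorname{pr}(C=\tau\mid Z)\ge1/K$ and $\operatorname{pr}(C\in\cdot\mid Z)\le K\nu(\cdot)$ for some probability measure $\nu$.

*Condition* 2. We have $E(Z)=0$ and $E[\exp\{(u^{\mathrm T}Z/K)^2\}]\le2$.

*Condition* 3. For all real $x$, $E[\{1+(u^{\mathrm T}Z)^4\}1(|\eta-x|\le1)]\le K/\sigma$.

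*Condition* 4. We have $\mathcal I\ge K^{-1}(I+\beta_0\beta_0^{\mathrm T})^{-1}$, where $I$ is the identity matrix.

*Condition* 5. We have $\max_j|\beta_{0j}|\le K$, $\sigma\to\infty$ and $d=O(n^\gamma)$ for some $\gamma<1/4$.

*Condition* 6. We have $\lambda(n/d)^{1/2}\to\infty$ and $\min_{j\in\mathcal M}|\beta_{0j}|/\lambda\to\infty$.

Condition 1 keeps the proportions of cases and noncases away from zero and limits the dependence of censoring on the covariates to a bounded factor. Condition 2 places no bound on the linear predictor. Condition 3 says that the linear predictor is spread over a range of order $\sigma$. Condition 4 is the usual eigenvalue condition, weakened in the direction of $\beta_0$ by the order that (3) requires. Conditions 2–5 are verified in § 5 for the covariates and coefficients of the first simulation scenario of Ni et al. (2016). Condition 6 is the customary requirement on the tuning parameter and the smallest effect.

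### 3·3. *Asymptotic properties*

For a nonzero vector $u$ supported in $\mathcal M$, put $s_n^2(u)=u_{\mathcal M}^{\mathrm T}(\mathcal I_{\mathcal{MM}})^{-1}u_{\mathcal M}$. Under our conditions it has the order of $\|u\|^2+(u^{\mathrm T}\beta_0)^2$, so it is of order one for a single coefficient. Define $\hat s_n^2(u)$ by replacing $\mathcal I$ with $-\tilde\ell''(\hat\beta)/n$. All proofs are in the Appendix.

**Theorem 1.** *Suppose that Conditions 1–6 hold and $\liminf\alpha\sigma>0$. With probability tending to one, $\hat\beta$ is a local maximizer of (4) and has support $\mathcal M$. For any nonrandom nonzero vectors $u=u_n$ supported in $\mathcal M$, we have $\hat s_n(u)/s_n(u)\to1$ in probability,*

$$
\frac{n^{1/2}u^{\mathrm T}(\hat\beta^{\mathrm F}-\beta_0)}{s_n(u)}\to N(0,1)
$$

*in distribution, and*

$$
\frac{n^{1/2}u^{\mathrm T}(\hat\beta-\hat\beta^{\mathrm F})}{s_n(u)}=O_{\mathrm p}\{(\alpha\sigma)^{-1/2}\}.\tag{6}
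$$

When $\alpha\sigma\to\infty$, neither subsampling nor variable selection has a first-order cost, and the inverse Hessian gives valid standard errors without a sandwich correction.

The next theorem shows that the threshold belongs to the design rather than to the estimator. Fix sequences $\beta_0$ and $\lambda$ satisfying Conditions 5 and 6, with $1\in\mathcal M$. Let $\mathcal P_n$ be the set of proportional hazards models in which $Z\sim N(0,I)$, Condition 1 holds with $K=3$, and the coefficient vector $\beta$ is supported in $\mathcal M$ with $\max_j|\beta_j-\beta_{0j}|\le(d/n)^{1/2}$. By Proposition 1 below, every sequence of models from these sets satisfies Conditions 1–6 for large $n$.

**Theorem 2.** *Let the infima below range over all estimators $\check\beta_1$ based on the case-cohort data, with $\alpha=0$ allowed.*

(i) *If $\alpha\sigma=O(1)$, then*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{P\in\mathcal P_n}E_P\{\min(1,\,n^{1/2}|\check\beta_1-\hat\beta_1^{\mathrm F}|)\}>0 .
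$$

(ii) *If $\alpha\sigma\to0$, then for every $y>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta_1}\ \sup_{P\in\mathcal P_n}P\{n^{1/2}|\check\beta_1-\beta_1(P)|>y\}\ge1/2 .
$$

These bounds hold even though $\mathcal M$ and the covariate distribution are known. Applied along subsequences, Theorems 1 and 2 give two exact thresholds over $\mathcal P_n$. Uniform root-$n$ consistency for $\beta_1$ is possible if and only if $\liminf\alpha\sigma>0$. Uniform equivalence with the full-cohort oracle is possible if and only if $\alpha\sigma\to\infty$. The estimator $\hat\beta$ attains both.

## 4. Variable selection without a subcohort

The proof of Theorem 2 uses a slight dependence of censoring on the covariates. Suppose now that $C$ is independent of $(T,Z)$. Then $G(t)=\operatorname{pr}(C\ge t)$ can be estimated by the left-continuous Kaplan–Meier estimator $\hat G$, which requires no covariates.

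Weighting the cases by $1/\hat G(X_j)$, as in Robins & Rotnitzky (1992), accounts for the subjects who drop out and would otherwise have failed by time $\tau$. It cannot account for those with $T>\tau$. The same obstacle arises with right-truncated data, for which the weighted Cox estimators of Vakulenko-Lagun et al. (2020) are consistent under a positivity assumption. Positivity fails here, since a nonvanishing fraction of the cohort can never be observed to fail. When $\sigma$ is large, however, these subjects have an appreciable share of the total hazard only near the end of follow-up.

Let $\mathcal R$ be the set of all cases except the last $r_n$ to fail, and define

$$
\ell^{\mathrm C}(\beta)=\sum_{i\in\mathcal R}\Big[\beta^{\mathrm T}Z_i-\log\sum_{j=1}^n\frac{\Delta_j}{\hat G(X_j)}Y_j(X_i)\exp(\beta^{\mathrm T}Z_j)\Big].\tag{7}
$$

The last $r_n$ cases remain in the risk sets. The function (7) is concave and involves the covariates of cases only. Define $\hat\beta^{\mathrm C}$ and $\hat s_n^{\mathrm C}(u)$ as in § 3, with $\ell^{\mathrm C}$ in place of $\tilde\ell$.

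**Theorem 3.** *Suppose that Conditions 1–6 hold, $C$ is independent of $(T,Z)$, $r_n/n\to0$ and $r_n\sigma/(n\log n)\to\infty$. Then $\hat\beta^{\mathrm C}$ has support $\mathcal M$ with probability tending to one. For any nonrandom nonzero vectors $u=u_n$ supported in $\mathcal M$,*

$$
\frac{n^{1/2}u^{\mathrm T}(\hat\beta^{\mathrm C}-\hat\beta^{\mathrm F})}{s_n(u)}\to0,\qquad \frac{\hat s_n^{\mathrm C}(u)}{s_n(u)}\to1
$$

*in probability.*

A suitable $r_n$ exists whenever $\sigma/\log n\to\infty$. If $\sigma$ grows like a power of $n$, one may take $r_n=\lceil n/\log n\rceil$.

## 5. Examples

Conditions 3 and 4 hold when a fixed share of the variance of the linear predictor comes from a normal component. The remaining part of the covariate vector may be discrete.

**Proposition 1.** *Suppose that Conditions 1, 2 and 5 hold and that $Z=Z'+v\zeta$, where $v$ is nonrandom and $\zeta\sim N(0,1)$ is independent of $Z'$. If $\operatorname{var}(Z)\ge cI$ and $|v^{\mathrm T}\beta_0|\ge c\sigma$ for a constant $c>0$, then Conditions 3 and 4 hold for large $n$, after enlarging $K$.*

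In their first scenario, Ni et al. (2016) generate a standardized normal vector with correlations $2^{-|i-j|}$ and dichotomize half of its coordinates. The dimension is $o(n^{1/5})$, and the continuous coordinates carry a fixed share of $\sigma^2$. The correlation matrix has eigenvalues in $[1/3,3]$, so the latent vector can be written as $Z^*+\zeta^*/2$, with independent normal terms and $\zeta^*\sim N(0,I)$.

Given $Z^*$, the covariates are independent and uniformly sub-Gaussian, and their conditional means are Lipschitz functions of $Z^*$. Gaussian concentration therefore gives Condition 2 after centring, and $\operatorname{var}(Z)\ge E\{\operatorname{var}(Z\mid Z^*)\}\ge cI$. Proposition 1 applies with $2v$ the unit vector along the continuous part of $\beta_0$ and $\zeta=2v^{\mathrm T}\zeta^*$. Our conditions thus cover these covariates and coefficients under any follow-up scheme satisfying Condition 1.

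For standard normal covariates the limiting variance is explicit.

**Proposition 2.** *Suppose that Conditions 1 and 5 hold, $Z\sim N(0,I)$, and $C$ is independent of $(T,Z)$. With $p_n=\operatorname{pr}(\Delta=1)$,*

$$
s_n^2(u)=p_n^{-1}\{\|u\|^2+6(u^{\mathrm T}\beta_0)^2/\pi^2\}\{1+o(1)\}.
$$

## 6. Discussion

The total hazard that a noncase contributes to the risk sets is $\Lambda=\Lambda_0(C)e^\eta$. If $\Lambda$ is small the subject hardly matters, and if it is large the subject would almost certainly have failed. Only noncases whose linear predictor is within a bounded distance of $-\log\Lambda_0(C)$ are influential, and these form a fraction $O(1/\sigma)$ of the cohort.

In the setting of Proposition 2 this can be made quantitative. For a direction orthogonal to $\beta_0$, sampling with known weights multiplies the variance of the leading term of the score in Lemma A2 by

$$
1+\frac{1-\alpha}{\alpha p_n}E(\Lambda^2e^{-\Lambda})\le1+\frac{1-\alpha}{(2\pi)^{1/2}p_n\alpha\sigma}.
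$$

The rare-disease approximation drops the factor $e^{-\Lambda}$ and so hides the effect. The bound also indicates its practical limits, since for small $p_n$ it is informative only when $\sigma$ is large. The results concern outcomes that are highly predictable from the covariates. They are asymptotic, and we have not assessed their finite-sample accuracy.

The alternatives used for Theorem 2 have censoring hazards within a factor $1+O(\sigma n^{-1/2})$ of a covariate-free hazard. The independence assumption of Theorem 3 is therefore delicate, and a subcohort with $\alpha\sigma\to\infty$ is the price of protection against such departures.

We have not determined the best attainable variance when $\alpha\sigma$ has a finite positive limit, or whether $\sigma/\log n\to\infty$ is necessary in § 4. Time-dependent covariates and data-driven choices of $\lambda$ are not covered, and we have not tried to optimize the restriction $\gamma<1/4$.

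## Appendix

### *Proofs of the theorems*

The estimators depend on time only through ranks. We therefore measure time on the scale $\log\Lambda_0$, after extending $\Lambda_0$ beyond $\tau$ to a continuous, strictly increasing and unbounded function. Then $T=\epsilon-\eta$, with $\epsilon$ independent of $(Z,C)$. The hazard at time $t$ is $e^{x(t)}$, where $x(t)=\eta+t$, and $x(t)\le\epsilon$ whenever $Y(t)=1$.

We condition on $(\xi_1,\ldots,\xi_n)$ throughout and take $n$ large enough that $\sigma\ge1$. The symbol $\lesssim$ hides constants independent of $n$, and $L_n$ denotes a power of $\log n$ that may increase from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Condition 5 gives $\sigma\le Kd^{1/2}$ and $L_nd^2n^{-1/2}\to0$.

Put

$$
b=\beta_0/\sigma,\quad A=I+(\sigma-1)bb^{\mathrm T},\quad W=Z-bb^{\mathrm T}Z,\quad V(t)=AZ+tb=W+x(t)b .
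$$

The compensator of $N$ gives

$$
E\{\Delta\phi(T,Z)\}=E\int Y(t)e^{x(t)}\phi(t,Z)\,\mathrm dt,\tag{A1}
$$

so $f(t)=E\{Y(t)e^{x(t)}\}$ is the subdensity of observed failure times. Let $m(t)$ and $\Sigma(t)$ be the mean and covariance of $V(T)$ given $T=t$ and $\Delta=1$, and put

$$
\tilde V(t)=V(t)-m(t),\qquad J(t_0)=\int_{-\infty}^{t_0}\Sigma(t)f(t)\,\mathrm dt,\qquad J=J(\tau)=A\mathcal IA .
$$

Since $V(T)=W+\epsilon b$, Condition 2 and Jensen's inequality give, for unit $u$,

$$
[E\{\Delta|u^{\mathrm T}\tilde V(T)|^r\}]^{1/r}\lesssim r\qquad(r\ge1).\tag{A2}
$$

Hence the eigenvalues of $J$ are bounded above. By Condition 4 they are at least $1/(2K)$. The matrix $A$ is block diagonal and equals the identity outside $\mathcal M$. For $u$ supported in $\mathcal M$ it follows that $s_n^2(u)=(Au)_{\mathcal M}^{\mathrm T}(J_{\mathcal{MM}})^{-1}(Au)_{\mathcal M}$, which has the order of $\|Au\|^2$.

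Given weights $\rho_j(t)\ge0$ and a set $\mathcal R$ of cases, let

$$
\ell(\beta)=\sum_{i\in\mathcal R}\Big\{\beta^{\mathrm T}Z_i-\log\sum_j\rho_j(T_i)Y_j(T_i)\exp(\beta^{\mathrm T}Z_j)\Big\}.
$$

We regard the risk set at $t$ as the distribution that gives $V_j(t)$ a share proportional to $\rho_j(t)Y_j(t)e^{x_j(t)}$, with mean $\bar V(t)$ and covariance $\hat\Sigma(t)$. The gradient and negative Hessian of $\theta\mapsto n^{-1}\ell(\beta_0+A\theta)$ at zero are

$$
U=n^{-1}\sum_{i\in\mathcal R}\{V_i(T_i)-\bar V(T_i)\},\qquad H=n^{-1}\sum_{i\in\mathcal R}\hat\Sigma(T_i).
$$

We use three systems of reference weights:

$$
\rho_j^{\mathrm F}=1,\qquad\rho_j^{\mathrm S}=\Delta_j+(1-\Delta_j)\xi_j/\alpha,\qquad\rho_j^{\mathrm C}(t)=\frac{G(t)1(C_j\ge T_j\wedge\tau)}{G(T_j\wedge\tau)} .
$$

The second is used only when $\liminf\alpha\sigma>0$, and the third only when $C$ is independent of $(T,Z)$. Let $\alpha_*=\alpha$ for the second and $\alpha_*=1$ otherwise. For each system, every $t\le\tau$ and every function $\phi$ for which the expectations exist,

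$$
\rho_j(t)\le K/\alpha_*,\qquad n^{-1}\sum_jE\{\rho_j(t)Y_j(t)\phi(Z_j)\}=E\{Y(t)\phi(Z)\}.\tag{A3}
$$

Put $\kappa=\sigma/(n\alpha_*)$, so that $1/n\le\kappa\lesssim\sigma^2/n$. Conditions 1–5 are assumed in all four lemmas.

**Lemma A1.** *Let $B=\int Y(t)e^{x(t)}\tilde V(t)\,\mathrm dt$. For fixed $r\ge1$ and uniformly over unit vectors $u$,*

$$
\sup_tf(t)\lesssim1/\sigma,\qquad E\{(1-\Delta)e^{rx(X)}\}\lesssim1/\sigma,\qquad E\{(1-\Delta)(u^{\mathrm T}B)^2\}\lesssim1/\sigma .
$$

*Proof.* Summing Condition 3 over unit intervals gives, uniformly in $c$,

$$
E\big[\{1+(u^{\mathrm T}W)^4+x(c)^4\}\exp\{rx(c)-e^{x(c)}\}\big]\lesssim1/\sigma.\tag{A4}
$$

Since $E\{Y(t)\mid Z\}\le\exp\{-e^{x(t)}\}$, taking $r=1$ yields the first bound. With Jensen's inequality it also yields $\{u^{\mathrm T}m(t)\}^4f(t)\lesssim1/\sigma$. By Condition 1, for $\phi\ge0$,

$$
E\{(1-\Delta)\phi(C,Z)\}\le K\int_{c\le\tau}E[\phi(c,Z)\exp\{-e^{x(c)}\}]\,\nu(\mathrm dc),\tag{A5}
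$$

which gives the second bound.

For the third, the Cauchy–Schwarz inequality shows that a subject censored at $c$ satisfies

$$
(u^{\mathrm T}B)^2\lesssim e^{2x(c)}\int_0^\infty e^{-s}\big[(u^{\mathrm T}W)^2+x(c)^2+s^2+\{u^{\mathrm T}m(c-s)\}^2\big]\,\mathrm ds .
$$

The first three terms are covered by (A4) and (A5). For the last, put $\mu_r(c)=E[\exp\{rx(c)-e^{x(c)}\}]$. Then $\mu_2^2\le\mu_1\mu_3$, and $Kf(c-s)\ge\mu_1(c-s)\ge e^{-s}\mu_1(c)$ for $c\le\tau$. Therefore

$$
\{u^{\mathrm T}m(c-s)\}^2\mu_2(c)\lesssim\Big\{\frac{e^s}{\sigma\mu_1(c)}\Big\}^{1/2}\Big\{\frac{\mu_1(c)}{\sigma}\Big\}^{1/2}=\frac{e^{s/2}}{\sigma}.
$$

Integrating against $e^{-s}\,\mathrm ds\,\nu(\mathrm dc)$ completes the proof. □

**Lemma A2.** *Take any of the reference weights, a nonrandom $t_0\le\tau$, and $\mathcal R=\{i:\Delta_i=1,T_i\le t_0\}$. Let*

$$
\phi_i=\int_{-\infty}^{t_0}\tilde V_i(t)\{\mathrm dN_i(t)-\rho_i(t)Y_i(t)e^{x_i(t)}\,\mathrm dt\}.
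$$

*Then*

$$
\Big\|U-n^{-1}\sum_i\phi_i\Big\|=O_{\mathrm p}(L_nd^{1/2}\kappa),\qquad\|H-J(t_0)\|=O_{\mathrm p}(L_nd\kappa^{1/2}),
$$

*and $n^{-1}\sum_i\Delta_i\|\bar V(T_i)-m(T_i)\|^2=O_{\mathrm p}(L_nd\kappa)$. For the weights $\rho^{\mathrm S}$, the share $q_i$ of the noncases in the risk set at $T_i$ satisfies $n^{-1}\sum_i\Delta_iq_i=O_{\mathrm p}(1/\sigma)$.*

*Proof.* Call subject $j$ typical if $\|W_j\|_\infty\le\log n$, $|\eta_j|\le\sigma\log n$ and $|\epsilon_j|+e^{\epsilon_j}\le\log^2n$. A subject is atypical with probability smaller than any power of $1/n$. By this fact and (A2) with $r$ of order $\log n$, with probability tending to one all subjects are typical and

$$
\max_j\|AZ_j\|^2+\max_{i:\Delta_i=1}\{\|\tilde V_i(T_i)\|^2+\operatorname{tr}\Sigma(T_i)\}\le L_nd.\tag{A6}
$$

In particular, every risk set then has diameter at most $L_nd^{1/2}$.

*Step 1: concentration of the risk sets.* Put $\delta(t)=\{n\alpha_*f(t)\}^{-1/2}$ and fix $t$ with $\delta(t)\le1$, so that $f(t)\ge1/n$. Let $F=Y(t)e^{x(t)}\{1+\|V(t)\|_\infty\}^2$. For a typical subject $F\le L_n$. Moreover, $F\le L_nY(t)e^{x(t)}$ if $x(t)\ge-3\log n$, and $F\le n^{-2}$ otherwise. For any subject $F\lesssim(1+\|W\|_\infty)^2(1+e^{2\epsilon})$, so atypical subjects contribute less than any power of $1/n$ to the first two moments. Hence $E(F+F^2)\le L_nf(t)$, and the entries of $m(t)$ and $\Sigma(t)$ are at most $L_n$ in absolute value.

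By (A3), the sums

$$
S^{(k)}(t)=\{nf(t)\}^{-1}\sum_j\rho_j(t)Y_j(t)e^{x_j(t)}\tilde V_j(t)^{\otimes k}\qquad(k=0,1,2)
$$

have means $1$, $0$ and $\Sigma(t)$. Each entry has variance at most $L_n\delta(t)^2$, and its typical summands are bounded by $L_n\delta(t)^2$. Discarding atypical summands and applying Bernstein's inequality gives

$$
|S^{(0)}(t)-1|+\|S^{(1)}(t)\|_\infty+\|S^{(2)}(t)-\Sigma(t)\|_\infty\le L_n^*\delta(t)\tag{A7}
$$

with probability $1-O(n^{-2})$, for a fixed power $L_n^*$ of $\log n$. The same holds at $t=T_i$ conditionally on a typical case $i$, because its own summand and the mean of that summand are at most $L_n\delta(t)^2$. With probability tending to one, (A7) therefore holds at all failure times with $\delta(T_i)\le1$.

*Step 2: exceptional times.* Let $\mathcal T=\{t\le\tau:|t|\le2\sigma\log^2n,\ L_n^*\delta(t)\le1/2\}$. Since $\delta^2f=1/(n\alpha_*)$, and typical subjects have $|T|\le2\sigma\log^2n$,

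$$
E\{\Delta1(T\in\mathcal T)\delta(T)^2\}\le L_n\kappa,\qquad\operatorname{pr}(\Delta=1,T\notin\mathcal T)\le L_n\kappa.\tag{A8}
$$

By (A6), failures outside $\mathcal T$ contribute $O_{\mathrm p}(L_nd^{1/2}\kappa)$ to $U$. They contribute $O_{\mathrm p}(L_nd\kappa)$ to $H$ and to the sum of squares in the lemma. By (A2) and Hölder's inequality,

$$
E\{\Delta1(T\notin\mathcal T)\|\tilde V(T)\|^r\}\le L_nd^{r/2}\kappa\qquad(r=1,2).
$$

With (A1) and (A3), this shows that times outside $\mathcal T$ contribute $O_{\mathrm p}(L_nd^{1/2}\kappa)$ to $n^{-1}\sum\phi_i$ and $O(L_nd\kappa)$ to $J(t_0)$. We may thus restrict all sums and integrals to $\mathcal T$. The further restriction to $t\le t_0$ does not affect the bounds and is suppressed.

*Step 3: linearization.* At failure times in $\mathcal T$, (A7) gives $S^{(0)}\ge1/2$ and

$$
\|\bar V-m-S^{(1)}\|_\infty\le L_n\delta^2,\qquad\|\bar V-m\|_\infty+\|\hat\Sigma-\Sigma\|_\infty\le L_n\delta .
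$$

The bound on the sum of squares follows from (A8). So does the bound on $H$, because (A2) puts $n^{-1}\sum\Delta_i1(T_i\in\mathcal T)\Sigma(T_i)$ within $O_{\mathrm p}(dn^{-1/2})$ of its mean.

For $U$, let $g_j(t)=\rho_j(t)Y_j(t)e^{x_j(t)}\tilde V_j(t)$ and $\bar g_j=g_j-E(g_j)$. By (A3), $\sum_j\bar g_j=\sum_jg_j$. It remains to bound $n^{-2}\sum_{i,j}k_{ij}$, where

$$
k_{ij}=\Delta_i1(T_i\in\mathcal T)\bar g_j(T_i)/f(T_i)-\int_{\mathcal T}\bar g_j(t)\,\mathrm dt .
$$

For $i\ne j$, $k_{ij}$ has mean zero given either subject. Consequently

$$
E\Big\|n^{-2}\sum_{i\ne j}k_{ij}\Big\|^2\le2n^{-3}\int_{\mathcal T}\sum_j\frac{E\|g_j(t)\|^2}{f(t)}\,\mathrm dt\le\frac{L_nd\kappa}{n}\le L_nd\kappa^2 .
$$

For a typical subject, $\|\bar g_i\|_\infty\le L_n/\alpha_*$ on $\mathcal T$. By (A8) and the length of $\mathcal T$, the diagonal terms contribute $O_{\mathrm p}(L_nd^{1/2}\kappa)$. This proves the expansion of $U$.

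*Step 4: the share of the noncases.* For a case with $T_i\in\mathcal T$, on the event of Step 1,

$$
q_i\le2\{nf(T_i)\}^{-1}\sum_{j\ne i}(1-\Delta_j)(\xi_j/\alpha)Y_j(T_i)e^{x_j(T_i)}.
$$

The right-hand side multiplied by $\Delta_i$ has expectation at most $2E\{(1-\Delta)e^{x(X)}\}\lesssim1/\sigma$. The remaining cases contribute $O_{\mathrm p}(L_n\kappa)=o_{\mathrm p}(1/\sigma)$. □

**Lemma A3.** *Suppose that, for each $i\in\mathcal R$, the weights of subjects having total share $q_i$ of the risk set at $T_i$ are multiplied by factors in $[e^{-\omega_i},e^{\omega_i}]$, where $\omega=\max_i\omega_i\le1$. The resulting $U'$ and $H'$ satisfy*

$$
e^{-2\omega}H\le H'\le e^{2\omega}H,\qquad\|U'-U\|^2\lesssim\|H\|\,n^{-1}\sum_{i\in\mathcal R}\omega_i^2q_i .
$$

*Proof.* The density of the new risk-set distribution with respect to the old one lies between $e^{-2\omega_i}$ and $e^{2\omega_i}$. The first claim follows because a variance is a minimum of second moments. The chi-squared divergence of the new distribution from the old is $O(\omega_i^2q_i)$. Hence $u^{\mathrm T}\bar V(T_i)$ changes by at most a constant multiple of $\{\omega_i^2q_i\,u^{\mathrm T}\hat\Sigma(T_i)u\}^{1/2}$. Summing over $i$ and applying the Cauchy–Schwarz inequality gives the second claim. □

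**Lemma A4.** *Assume also Condition 6, and let $h_n=L_nd\kappa^{1/2}$. Suppose that $\ell$ has $\|U\|=O_{\mathrm p}\{(d/n)^{1/2}\}$ and $\|H-J_*\|=O_{\mathrm p}(h_n)$, where $J_*$ is nonrandom and $\|J_*-J\|\to0$. With probability tending to one, the estimator of § 3·1 built from $\ell$ equals the maximizer of $\ell$ over vectors supported in $\mathcal M$, has support $\mathcal M$, and locally maximizes the penalized objective. Writing it as $\beta_0+A\hat\theta$, we have*

$$
\|\hat\theta_{\mathcal M}-(J_{*\mathcal{MM}})^{-1}U_{\mathcal M}\|=O_{\mathrm p}\{h_n(d/n)^{1/2}\}.
$$

*The ratio of the corresponding variance estimator to $s_n^2(u)$ tends to one in probability.*

*Proof.* Note that $h_n\to0$. On the ball $\|\theta\|\le M(d/n)^{1/2}$, (A6) gives $\max_j|\theta^{\mathrm T}AZ_j|\le ML_ndn^{-1/2}$. By Lemma A3, the negative Hessian is within $O_{\mathrm p}(h_n)$ of $J_*$ throughout the ball. For large $M$, with probability arbitrarily close to one, the objective is therefore smaller on the boundary than at the centre. By concavity, the unrestricted maximizer and the maximizer restricted to $\mathcal M$ both exist, are unique, and lie in the ball. Integrating the Hessian between zero and the restricted maximizer gives the stated expansion. The Hessian bound also gives the claim about the variance estimator.

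The rows of $A$ have bounded norm by Condition 5, so both maximizers estimate $\beta_0$ with maximal coordinate error $O_{\mathrm p}\{(d/n)^{1/2}\}$. By Condition 6, with probability tending to one the penalty weights in (5) are zero on $\mathcal M$ and $\lambda$ elsewhere, and the restricted maximizer exceeds $a\lambda$ in absolute value on $\mathcal M$.

At the restricted maximizer, the derivatives of $\ell/n$ in the coordinates outside $\mathcal M$ are uniformly $O_{\mathrm p}\{(d/n)^{1/2}\}=o_{\mathrm p}(\lambda)$, because $A$ is the identity there. This point thus satisfies the optimality conditions for (5), and local strict concavity makes it the unique maximizer. In a neighbourhood of it, (4) and (5) differ by a constant. □

*Proof of Theorem* 1. Take $t_0=\tau$, and let superscripts on $\phi_i$ indicate the weights. The $\phi_i^{\mathrm F}$ are independent martingale integrals with mean zero and covariance $J$. The measure $Y(t)e^{x(t)}\,\mathrm dt$ has total mass at most $e^\epsilon$, so Hölder's inequality, (A1) and (A2) give

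$$
E(u^{\mathrm T}B)^4\le\{E(e^{7\epsilon})\}^{1/2}[E\{\Delta|u^{\mathrm T}\tilde V(T)|^8\}]^{1/2}\lesssim1
$$

for unit $u$. Since $\phi^{\mathrm F}=\Delta\tilde V(T)-B$, Lyapunov's theorem applies to every standardized linear combination of $\sum_i\phi_i^{\mathrm F}$.

Next,

$$
n^{-1}\sum_i(\phi_i^{\mathrm F}-\phi_i^{\mathrm S})=n^{-1}\sum_i(\xi_i/\alpha-1)(1-\Delta_i)B_i .
$$

We have $\sum_i(\xi_i/\alpha-1)=0$ and $\sum_i(\xi_i/\alpha-1)^2\le n/\alpha$. This vector therefore has mean zero and, by Lemma A1, variance $O\{(\tilde n\sigma)^{-1}\}$ in every unit direction.

Condition 1 gives $\operatorname{pr}(X\ge t,\Delta=0)\ge K^{-2}$ for $t\le\tau$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to the subcohort and to the cohort, yields

$$
\sup_{t\le\tau}|\hat\alpha(t)/\alpha-1|=O_{\mathrm p}(\tilde n^{-1/2}).
$$

Passing from $\rho^{\mathrm S}$ to the weights in (1) affects only noncases. By Lemmas A2 and A3, it changes $U$ by $O_{\mathrm p}\{(\tilde n\sigma)^{-1/2}\}$ and $H$ by $O_{\mathrm p}(\tilde n^{-1/2})$ in norm.

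Lemma A4 now applies with $J_*=J$, both to (1) and to the full-cohort partial likelihood. With $\kappa=\sigma/\tilde n$, the remainders in Lemmas A2 and A4 satisfy

$$
(\tilde n\sigma)^{1/2}\{L_nd^{1/2}\kappa+h_n(d/n)^{1/2}\}\le L_n(d^{1/2}\sigma^2+d^{3/2}\sigma)n^{-1/2}\to0 .
$$

The full-cohort remainders obey the same bound with $\tilde n=n$. Since $u^{\mathrm T}(\hat\beta-\beta_0)=(Au)^{\mathrm T}\hat\theta$ and $s_n(u)$ has the order of $\|Au\|$, all the assertions follow. □

*Proof of Proposition* 1. Condition 2 implies that $\|v\|\lesssim1$ and $E(u^{\mathrm T}Z')^4\lesssim1$ for unit $u$. Given $Z'$, the event $|\eta-x|\le1$ confines $\zeta$ to an interval of length $O(1/\sigma)$. Condition 3 follows because $(1+z^4)\varphi(z)$ is bounded, where $\varphi$ is the standard normal density.

For Condition 4, write an arbitrary vector as $y=a_1\beta_0+w$ with $w^{\mathrm T}v=0$. Then $y^{\mathrm T}Z=F-a_1T$, where $F=a_1\epsilon+w^{\mathrm T}Z'$. We have

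$$
\operatorname{var}(F)\gtrsim a_1^2+\|w\|^2\ge y^{\mathrm T}(I+\beta_0\beta_0^{\mathrm T})^{-1}y/2,
$$

and $E(F-z)^4\lesssim\{E(F-z)^2\}^2$ uniformly over real $z$. Let $\Omega=\{|\epsilon-\beta_0^{\mathrm T}Z'|\le M\sigma\}$. For a large constant $M$, the Cauchy–Schwarz inequality gives $E\{(F-z)^21_\Omega\}\ge\operatorname{var}(F)/2$ for all $z$.

Condition 1 and Chebyshev's inequality give $|\tau|\lesssim\sigma$. On $\Omega$, the conditional normal density of $T$ given $(\epsilon,Z')$ is therefore at least a constant multiple of $1/\sigma$ on $[\tau-\sigma,\tau]$. For every function $g$,

$$
E[\Delta\{F-g(T)\}^2]\gtrsim\sigma^{-1}\int_{\tau-\sigma}^\tau E[\{F-g(t)\}^21_\Omega]\,\mathrm dt\ge\operatorname{var}(F)/2 .
$$

Condition 4 follows from (2). □

*Proof of Proposition* 2. The vector $W$ is independent of $(\eta,\epsilon,C)$, so

$$
J=p_n(I-bb^{\mathrm T})+E\{\Delta\operatorname{var}(\epsilon\mid T)\}bb^{\mathrm T}.
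$$

The density of $\epsilon$ given $T=t$ is proportional to $\exp\{x-e^x+tx/\sigma^2-x^2/(2\sigma^2)\}$. Since $T/\sigma^2\to0$ in probability, dominated convergence shows that $\operatorname{var}(\epsilon\mid T)\to\pi^2/6$ in probability. It is bounded by $E(\epsilon^2\mid T)$, so the convergence also holds in mean. Inverting $J_{\mathcal{MM}}$ gives the result. □

*Proof of Theorem* 2. We compare two members of $\mathcal P_n$. In the second, a change in the censoring law partly cancels the effect of a change in $\beta$ on the distribution of the cases. It suffices to prove each bound along a further subsequence of an arbitrary subsequence.

*Step 1: the two models.* Let $u$ be a positive multiple of the first coordinate vector, and put $w=u-bb^{\mathrm T}u$ and $a_1=6u^{\mathrm T}\beta_0/\pi^2$. Choose the multiple so that $\|w\|^2+a_1^2\pi^2/6=1$. It is then bounded away from zero and infinity, and $u^{\mathrm T}(a_1\beta_0+w)=1$. The standard normal variable $\zeta=w^{\mathrm T}Z/\|w\|$ is independent of $\eta$. Define

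$$
g(x,z)=a_1\{x-E(\epsilon)\}+\|w\|z,\qquad\bar g(x,z)=\int_{-\infty}^xe^sg(s,z)\,\mathrm ds .
$$

The variable $(g-\bar g)(\epsilon,\zeta)$ is the martingale integral of $g$ for an uncensored subject. It has mean zero and variance $E\{g(\epsilon,\zeta)^2\}=1$. Pass to a subsequence along which $(a_1,\|w\|)$ converges, and call the limiting variable $R$.

Take $\tau=0$ and fix $M\ge1$. Under $P_0$, the failure hazard is $e^{x(t)}$. Censoring is independent of $Z$, has hazard $(M\sigma)^{-1}$ on $(-M\sigma,0)$, and places its remaining mass $e^{-1}$ at zero. Denote its survivor function by $G$.

Let $\psi(x,z)$ be a fixed smooth function with compact support such that $E\{\psi(\epsilon,\zeta)\}=0$. Such functions are dense in the space of square-integrable functions of $(\epsilon,\zeta)$ with mean zero. Suppose that $\psi$ vanishes for $|x|\ge c_\psi$, and write

$$
\psi'=\partial\psi/\partial x,\qquad Q(\psi)=\int E\{\psi'(x,\zeta)^2\}\,\mathrm dx,\qquad\chi=1(c_\psi<\eta<M\sigma-c_\psi).
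$$

For $h=rn^{-1/2}$ with $r>0$ fixed, let $P_h$ have failure hazard $\exp[x(t)+hg\{x(t),\zeta\}]$ and censoring survivor function

$$
G_h(t\mid Z)=G(t)\exp[-h\chi\psi\{x(t),\zeta\}].
$$

This is a proportional hazards model with coefficient vector $\beta_0+h(a_1\beta_0+w)$. Its censoring hazard on $(-M\sigma,0)$ is $(M\sigma)^{-1}+h\chi\psi'$, which is positive for large $n$ because $h\sigma\to0$. The factor $\chi$ confines the perturbation to that interval and leaves the mass at zero unchanged. Under both models $\operatorname{pr}(T\le0)\to1/2$, so both belong to $\mathcal P_n$ for large $n$.

*Step 2: Hellinger affinities.* Evaluate $g$, $\bar g$, $\psi$ and $\psi'$ at $\{x(X),\zeta\}$, and let $D=1(\Delta=0,X<0)$. Expectations are under $P_0$. The likelihood ratio for $(X,\Delta,Z)$ is

$$
\mathcal L=(1+hDM\sigma\chi\psi')\exp\Big[h\Delta g-h\chi\psi-\int_{-\infty}^{x(X)}e^s\{e^{hg(s,\zeta)}-1\}\,\mathrm ds\Big],
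$$

with score

$$
\dot\ell=\Delta g-\bar g-\chi\psi+DM\sigma\chi\psi' .
$$

Let $\Omega$ be the event that $|\zeta|\le\log n$, $e^{x(X)}\le\log^2n$ and $\Delta x(X)\ge-\log^2n$. Under both models its complement has probability smaller than any power of $1/n$. Uniformly on $\Omega$, we have $|h\dot\ell|\le L_nh\sigma\to0$ and

$$
\mathcal L=1+h\dot\ell+O(L_nh^2\sigma)=1+h\dot\ell+o(h).
$$

If $\mathcal F$ is the sigma-field of a subject's observed data, the observed likelihood ratio is $E(\mathcal L\mid\mathcal F)$. Replacing $\mathcal L$ by one outside $\Omega$ changes the square root of this ratio by $o(h)$ in $L^2$, since $(y_1^{1/2}-y_2^{1/2})^2\le|y_1-y_2|$. Also $E(\dot\ell^21_{\Omega^c})\to0$. The subject's Hellinger affinity is therefore

$$
1-\tfrac12E\{E(\mathcal L\mid\mathcal F)^{1/2}-1\}^2=1-\tfrac18h^2\big[\{1+o(1)\}E\{E(\dot\ell\mid\mathcal F)^2\}+o(1)\big].\tag{A9}
$$

*Step 3: information in the observed data.* The indicator $\Delta$ differs from $1(\eta\ge-C)$ with probability tending to zero, and $(\eta,C)$ is independent of $(\epsilon,\zeta)$. With $p=\lim p_n$ and $p'=\operatorname{pr}(\eta>M\sigma)<p$, it follows that

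$$
E(\Delta\dot\ell^2)\to p'+(p-p')E\{R-\psi(\epsilon,\zeta)\}^2 .
$$

The density of $\eta$ is at most $1/\sigma$, so

$$
E\{(1-\Delta)(\bar g+\chi\psi)^2\}=O(1/\sigma),\qquad E(DM\sigma\chi\psi')^2\le M^2\sigma Q(\psi).
$$

For a subcohort member, therefore, $E(\dot\ell^2)\le E(\Delta\dot\ell^2)+2M^2\sigma Q(\psi)+o(1)$.

For a noncase outside the subcohort only $(X,\Delta)$ is seen. Given $D=1$ and $X=t$, the mean of $M\sigma\chi\psi'$ is

$$
\frac{M}{\operatorname{pr}(T>t)}\,E\int1(c_\psi<x-t<M\sigma-c_\psi)\,\psi'(x,\zeta)\exp(-e^x)\,\varphi\Big(\frac{x-t}{\sigma}\Big)\,\mathrm dx,
$$

which is uniformly bounded. If $t$ is farther than $2c_\psi$ from both ends of $(-M\sigma,0)$, the indicator equals one on the support of $\psi$. The mean is then $O(1/\sigma)$, because $\varphi\{(x-t)/\sigma\}=\varphi(t/\sigma)+O(1/\sigma)$ there and integration by parts gives

$$
E\int\psi'(x,\zeta)\exp(-e^x)\,\mathrm dx=E\{\psi(\epsilon,\zeta)\}=0 .
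$$

The other dropout times have probability $O(1/\sigma)$. Hence $E\{E(\dot\ell\mid\mathcal F)^2\}=E(\Delta\dot\ell^2)+o(1)$ outside the subcohort.

Let $c_0=\limsup\alpha\sigma$. Multiplying (A9) over subjects shows that the affinity between the two laws of the case-cohort data has lower limit at least $\exp(-r^2\iota/8)$, where

$$
\iota=p'+(p-p')E\{R-\psi(\epsilon,\zeta)\}^2+2c_0M^2Q(\psi).\tag{A10}
$$

*Step 4: conclusion.* For (i), take $M=r=1$ and $\psi=\delta\psi_0$, where $\psi_0$ is as in Step 1 and $E\{R\psi_0(\epsilon,\zeta)\}>0$. Since $E(R^2)=1$, (A10) gives $\iota<p$ for a small fixed $\delta>0$.

Suppose that $n^{1/2}(\check\beta_1-\hat\beta_1^{\mathrm F})\to0$ in probability under both models along a subsequence. Proposition 2 gives $s_n^2(u)\to1/p$ under $P_0$. The same limit holds under $P_h$, by (2) and the uniform convergence of $G_h/G$ to one. By Theorem 1 with $\alpha=1$, the statistic $n^{1/2}u_1(\check\beta_1-\beta_{01})$ then converges to $N(0,1/p)$ under $P_0$ and to $N(1,1/p)$ under $P_h$.

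The affinity of the data is at most that of any finite partition of this statistic into intervals. Refining the partition shows that its upper limit is at most the affinity of the two normal laws, namely $\exp(-p/8)$. This contradicts $\iota<p$.

For (ii), $c_0=0$. For any fixed $r$, choose $M$ large so that $p'$ is small, and then choose $\psi(\epsilon,\zeta)$ close to $R$. By (A10), the lower limit of the affinity can be made arbitrarily close to one, and so the upper limit of the total variation distance can be made arbitrarily small. The two values of $\beta_1$ differ by $rn^{-1/2}/u_1$, which exceeds $2yn^{-1/2}$ for large $r$. The two error probabilities then sum to at least one minus the total variation distance, and (ii) follows. □

*Proof of Theorem* 3. Choose a nonrandom $t_0$ such that $\operatorname{pr}(\Delta=1,T>t_0)=r_n/n$. By (A2), $\|J-J(t_0)\|\to0$. We start from the weights $\rho^{\mathrm C}$ and the cut-off $t_0$, for which $\kappa=\sigma/n$, and pass to (7).

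*Step 1: the leading term.* We show that

$$
\sup_{\|u\|=1}E\{u^{\mathrm T}(\phi^{\mathrm C}-\phi^{\mathrm F})\}^2\to0,\tag{A11}
$$

where $\phi^{\mathrm F}$ has cut-off $\tau$. Both vectors have mean zero. The part of $u^{\mathrm T}\phi^{\mathrm F}$ arising after $t_0$ has variance $u^{\mathrm T}\{J-J(t_0)\}u\to0$.

With $\mu(\mathrm dt)=Y(t)e^{x(t)}\,\mathrm dt$, the rest of the difference is bounded by $\int|\rho^{\mathrm C}-1|\,|u^{\mathrm T}\tilde V|\,\mathrm d\mu$. By Hölder's inequality its second moment is at most

$$
\Big\{E\Big(\int|\rho^{\mathrm C}-1|^{4/3}\,\mathrm d\mu\Big)^3\Big\}^{1/2}\Big\{E\int(u^{\mathrm T}\tilde V)^4\,\mathrm d\mu\Big\}^{1/2}.
$$

The second factor is bounded by (A1) and (A2). Since $\rho^{\mathrm C}\le K$ and $G\ge1/K$ up to time $\tau$,

$$
\Big(\int|\rho^{\mathrm C}-1|^{4/3}\,\mathrm d\mu\Big)^3\lesssim(1-\Delta)e^{3x(X)}+e^{3\epsilon}\int_0^\infty e^{-s}\{G(T-s)-G(T)\}\,\mathrm ds .
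$$

Independence of $C$ and Condition 3 give

$$
E\{G(T-s)-G(T)\mid\epsilon\}=\operatorname{pr}(T-s\le C<T\mid\epsilon)\lesssim(1+s)/\sigma .
$$

With Lemma A1, this makes the first factor $O(\sigma^{-1/2})$ and proves (A11).

*Step 2: the random cut-off.* The set of cases retained in (7) differs from $\{i:\Delta_i=1,T_i\le t_0\}$ by $O_{\mathrm p}(n^{1/2})$ cases, which are determined by the pairs $(X_i,\Delta_i)$. By (A6), they change $H$ by $O_{\mathrm p}(L_ndn^{-1/2})$.

Given all the pairs, the vectors $\tilde V_i(T_i)$ of the cases are independent, with mean zero and covariances $\Sigma(T_i)$. Their contribution to the change in $U$ therefore has norm $O_{\mathrm p}(L_nd^{1/2}n^{-3/4})$. By Lemma A2 and the Cauchy–Schwarz inequality, the terms $\bar V(T_i)-m(T_i)$ contribute $O_{\mathrm p}\{n^{-1/4}(L_nd\kappa)^{1/2}\}$. Both bounds are $o_{\mathrm p}(n^{-1/2})$, since $d\sigma\lesssim n^{3/8}$.

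*Step 3: subjects who fail much later.* Up to an additive constant, (7) has weights $\hat\rho_j(t)=\Delta_j\hat G(t)/\hat G(X_j)$. Let $D_n=c\sigma r_n/n$ for a small constant $c>0$, so that $D_n/\log n\to\infty$ and $D_n/\sigma\to0$. Since $f\lesssim1/\sigma$, the expected number of failures after $\tau-2D_n$ is at most $r_n/2$. With probability tending to one, every retained failure thus occurs by time $\tau-2D_n$.

Also with probability tending to one, $n^{-2}\le e^{\epsilon_j}\le n$ for all $j$, and all weights are at most $2K$ by the uniform consistency of $\hat G$ recalled in Step 4. At a retained failure time $t=T_i$, subject $i$ has weight one and hazard $e^{\epsilon_i}$. A subject with $T_j>t+D_n$ has hazard $e^{\epsilon_j+t-T_j}\le ne^{-D_n}$. Whether they are given weights $\rho_j^{\mathrm C}$ or $\hat\rho_j$, such subjects have total share at most $2Kn^4e^{-D_n}$. By (A6), switching their weights changes $U$ and $H$ by less than any power of $1/n$.

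*Step 4: estimation of $G$.* The other subjects at risk have $t\le T_j\le t+D_n<\tau$. Their weights are switched by multiplying them by $\Gamma(t)/\Gamma(T_j)$, where $\Gamma=\hat G/G$.

We use the martingale representation of the Kaplan–Meier estimator (Fleming & Harrington, 1991, § 3.2). For $t<\tau$ with a nonempty risk set,

$$
\Gamma(t+)-1=-\int_{(-\infty,t]}\frac{\hat G(s)}{G(s+)}\,\frac{\mathrm dM_C(s)}{\sum_jY_j(s)},
$$

where $M_C$ is the compensated counting process of censorings. Stop this process when fewer than $n/(2K^2)$ subjects remain at risk, which happens before $\tau$ with probability tending to zero. Since $G\ge1/K$, the stopped process is a martingale with second moment $O(1/n)$. In particular, $\sup_{t\le\tau}|\Gamma(t)-1|=O_{\mathrm p}(n^{-1/2})$.

Partition $(-\infty,\tau-D_n]$ into intervals of length $D_n$, and let $w_l$ be the oscillation of the martingale on the closure of the $l$th interval. Doob's inequality and the orthogonality of increments give $\sum_lE(w_l^2)\lesssim1/n$. At each retained failure time, Lemma A3 applies with $q_i\le1$ and with $\omega_i$ bounded by a constant times the sum of three adjacent $w_l$.

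By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest fraction of the cohort failing in any one interval is $O(D_n/\sigma)+O_{\mathrm p}(n^{-1/2})=o_{\mathrm p}(1)$. Therefore

$$
n^{-1}\sum_{i\in\mathcal R}\omega_i^2\le o_{\mathrm p}(1)\sum_lw_l^2=o_{\mathrm p}(1/n).
$$

This last switch of weights changes $U$ by $o_{\mathrm p}(n^{-1/2})$ and $H$ by $O_{\mathrm p}(n^{-1/2})$.

Combining these steps with Lemma A2, we find that (7) satisfies

$$
\Big\|U-n^{-1}\sum_i\phi_i^{\mathrm C}\Big\|=o_{\mathrm p}(n^{-1/2}),\qquad\|H-J(t_0)\|=O_{\mathrm p}(h_n).
$$

Lemma A4 applies with $J_*=J(t_0)$, and its remainder is $o_{\mathrm p}(n^{-1/2})$. By (A11), the vector

$$
\{J(t_0)_{\mathcal{MM}}\}^{-1}\phi^{\mathrm C}_{\mathcal M}-(J_{\mathcal{MM}})^{-1}\phi^{\mathrm F}_{\mathcal M}
$$

has mean zero and covariance tending to zero in operator norm. Comparison with the expansion of $\hat\beta^{\mathrm F}$ in the proof of Theorem 1 completes the proof. □
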